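# A SHORT PROOF OF THE INTERLACING THEOREM FOR LIMITED MEMORY PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $M$ be symmetric positive definite matrices, and let $H$ be the limited memory preconditioner built from $M$ and $k$ linearly independent vectors. Gratton, Sartenaer and Tshimanga showed that $HA$ has $k$ eigenvalues equal to 1, and that the others are those of an explicit symmetric matrix and interlace the eigenvalues of $MA$. We give a short proof of this theorem and of its condition number bound. Two substitutions in the definition of $H$ put $HA$ in block triangular form, and a classical linear dependence argument gives the inequalities. Beyond elementary linear algebra, only the spectral theorem is used.

**Key words.** preconditioners, limited memory, balancing, eigenvalue interlacing

**AMS subject classifications.** 65F08, 65F10, 15A18, 15A42

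## 1. Introduction.

Consider a linear system $Ax=b$ whose matrix is symmetric positive definite, to be solved by the conjugate gradient method with a *first-level preconditioner* $M\approx A^{-1}$. The products of $A$ with a few vectors are often known, for instance from an earlier solve with another right-hand side. One can then correct $M$ so that it acts as $A^{-1}$ on these products. The block form of the BFGS update does this, and leads to the following definition, taken from [4].

DEFINITION 1.1. *Let $A,M\in\mathbb{R}^{n\times n}$ be symmetric positive definite and let $S\in\mathbb{R}^{n\times k}$ have rank $k\le n$. The associated Limited Memory Preconditioner (LMP) is*

$$H=E^TME+S(S^TAS)^{-1}S^T,\qquad\text{where}\quad E=I_n-AS(S^TAS)^{-1}S^T. \tag{1.1}$$

Our purpose is to simplify the proof of the main result of Gratton, Sartenaer and Tshimanga [4, Theorem 2.3], which locates every eigenvalue of $HA$. Their proof constructs an orthogonal decomposition of $A^{1/2}HA^{1/2}$ and then quotes the Cauchy–Poincaré interlacing theorem [5, Corollary 4.3.16].

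As recalled in [4], the matrix (1.1) is also a multiple secant update of Schnabel [11] and the balancing preconditioner of Mandel [8], and the condition number bound is related to a result of Fletcher [2]. In domain decomposition, $H$ is analyzed by means of $A$-orthogonal projections [8, 12, 14]. Its spectrum is compared with that of deflation methods in [9, 13], and indefinite matrices are treated in [3].

The observation behind our proof is that there is no need to symmetrize $HA$, to find its eigenvectors, or to find an invariant complement of $\mathrm{range}(S)$. A triangular form is enough, and it can be read off (1.1). The tools themselves are not new. Triangular forms are familiar in deflation; see, for example, [7], where the deflation space is invariant under the first-level operator. The dimension count that gives the inequalities is the classical one of Ikebe, Inagaki and Miyamoto [6] and Parlett [10], and we write it out in full.

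The complete proof is in Section 2. Section 3, on which the proof does not depend, compares it with the other routes to the theorem. Section 4 concludes.

## 2. Clustering and interlacing of the spectrum of $HA$.

The null space of $S^TA$ has dimension $n-k$. Let the columns of $N$ be any basis of this space that is orthonormal for the scalar product $x^TAy$, so that

$$S^TAN=0,\qquad N^TAN=I_{n-k}, \tag{2.1}$$

and define the symmetric matrix

$$C=N^TAMAN. \tag{2.2}$$

In [4], $N$ is called $\underline{W}$, and the same matrix $C$ is written $Q^TA^{1/2}MA^{1/2}Q$ with $Q=A^{1/2}\underline{W}$. When $k=n$, the matrices $N$ and $C$ are empty. Eigenvalues are counted with their algebraic multiplicities.

LEMMA 2.1. *Under the assumptions of Definition 1.1, the columns of $[S,\ N]$ form a basis of $\mathbb{R}^n$, in which $HA$ has the matrix*

$$\begin{pmatrix} I_k & * \\ 0 & C\end{pmatrix}. \tag{2.3}$$

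*Proof.* If $x=Sy+Nz$, then $z=N^TAx$ by (2.1). In particular, $x=0$ forces $z=0$ and then $y=0$. The $n$ columns are thus a basis, and the last $n-k$ coordinates of any vector $x$ are $N^TAx$. Substituting $EAS=0$ and $EAN=AN$ in (1.1), and using $S^TAN=0$, we get

$$HAS=S\qquad\text{and}\qquad N^TA(HAN)=C. \tag{2.4}$$

The first identity gives the first block column of (2.3), and the second gives its lower right block. □

We now use the spectral theorem [1, Theorem 7.29]: *a self-adjoint operator on a finite-dimensional real inner product space has an orthonormal basis of eigenvectors.* It applies to $C$ with the Euclidean scalar product. It also applies to $MA$ with the scalar product $x^TAy$, because $AMA$ is symmetric. The next statement is [4, Theorem 2.3].

THEOREM 2.2. *Under the assumptions of Definition 1.1, let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $MA$ and let $\mu_1\le\dots\le\mu_{n-k}$ be those of $C$. Then the eigenvalues of $HA$ are $\mu_1,\dots,\mu_{n-k}$ together with $\mu_{n-k+1}=\dots=\mu_n=1$, and*

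$$\sigma_j\le\mu_j\le\sigma_{j+k}\qquad\text{for } j=1,\dots,n-k. \tag{2.5}$$

*Moreover, all these numbers are positive and*

$$\frac{\max_{1\le j\le n}\mu_j}{\min_{1\le j\le n}\mu_j}\le\frac{\max\{1,\sigma_n\}}{\min\{1,\sigma_1\}}. \tag{2.6}$$

*Proof.* The list of eigenvalues follows from (2.3). Choose $A$-orthonormal vectors $u_i$ with $MAu_i=\sigma_iu_i$, and orthonormal vectors $v_i$ with $Cv_i=\mu_iv_i$.

Let $\mathcal I\subseteq\{1,\dots,n\}$ and $\mathcal J\subseteq\{1,\dots,n-k\}$ satisfy $|\mathcal I|+|\mathcal J|=n+1$. Since $n+1$ vectors of $\mathbb{R}^n$ are linearly dependent, there are coefficients, not all zero, such that

$$\sum_{i\in\mathcal I}\alpha_iu_i=\sum_{i\in\mathcal J}\beta_iNv_i .$$

Call this vector $x$. Computing $x^TAx$ and $x^TAMAx$ from each side, with (2.1) and (2.2), gives

$$\sum_{i\in\mathcal I}\alpha_i^2=\sum_{i\in\mathcal J}\beta_i^2>0
\qquad\text{and}\qquad
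\sum_{i\in\mathcal I}\sigma_i\alpha_i^2=\sum_{i\in\mathcal J}\mu_i\beta_i^2 .$$

Hence $\rho=x^TAMAx/x^TAx$ is both a weighted mean of the $\sigma_i$, $i\in\mathcal I$, and a weighted mean of the $\mu_i$, $i\in\mathcal J$. For $1\le j\le n-k$, two choices of the index sets now prove (2.5):

- $\mathcal I=\{j,\dots,n\}$ and $\mathcal J=\{1,\dots,j\}$ give $\sigma_j\le\rho\le\mu_j$;
- $\mathcal I=\{1,\dots,j+k\}$ and $\mathcal J=\{j,\dots,n-k\}$ give $\mu_j\le\rho\le\sigma_{j+k}$.

Finally, $\sigma_1=(Au_1)^TM(Au_1)>0$. Every eigenvalue of $HA$ therefore lies between the positive numbers $\min\{1,\sigma_1\}$ and $\max\{1,\sigma_n\}$, which yields (2.6). □

The positive definiteness of $H$, stated in [4, Lemma 2.2], follows as well. Indeed, $HA$ is self-adjoint for $x^TAy$ and has positive eigenvalues, so that $(Ax)^TH(Ax)>0$ for all $x\ne0$.

## 3. Some comparisons.

The proofs of Theorem 2.2 that we know of all consist of a reduction, which isolates the $k$ unit eigenvalues, and an interlacing argument. We compare these two parts in turn.

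### 3.1. Triangular form versus earlier reductions.

Three reductions are available from earlier work.

1. The proof of [4, Lemma 2.2] normalizes $S$ by $(S^TAS)^{-1/2}$, derives a resolution of the identity, and uses it to factor $H$. It then passes to $A^{1/2}HA^{1/2}$, checks that the outer factors are orthogonal, and returns to $HA$ by similarity.

2. By [9, 13], the spectrum of $HA$ is that of the deflated matrix $MEA$ with its $k$ zeros replaced by ones. After proving this, one must still identify the nonzero eigenvalues with those of $C$ and establish the inequalities. See [15] for a recent use of interlacing with deflated matrices.

3. The shortest of the three uses the projection $P=S(S^TAS)^{-1}S^TA$, as in [8, 12, 14]. One verifies $P^2=P$ and $AP=P^TA$, and derives
$$HA=P+(I_n-P)MA(I_n-P),$$
which is also [4, (2.22)]. One deduces that the range and the null space of $P$ are both invariant under $HA$, and identifies the two restrictions with $I_k$ and $C$.

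Lemma 2.1 keeps only the final identification of the third route, namely (2.4), and obtains it directly by substitution. It needs no matrix square root, no comparison with another preconditioner, no operator identity for $HA$ and no second invariant subspace. Compared with [4], this removes most of the proof. Compared with the third route, it saves only a few lines, but it uses strictly less information about $H$, as the next proposition and example show.

PROPOSITION 3.1. *Let $A$, $M$ and $S$ be as in Definition 1.1, and $N$ and $C$ as in (2.1)–(2.2). The conclusions of Theorem 2.2 hold for every matrix $H\in\mathbb{R}^{n\times n}$, symmetric or not, that satisfies (2.4).*

*Proof.* The proofs of Lemma 2.1 and Theorem 2.2 use (1.1) only to obtain (2.4). □

For instance, the same two substitutions show that the adapted deflation preconditioner $H'=ME+S(S^TAS)^{-1}S^T$ satisfies (2.4). This recovers the known fact that $H'A$ and $HA$ have the same spectrum [13]. Taking

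$$A=I_2,\qquad S=\begin{pmatrix}1\\0\end{pmatrix},\qquad M=\begin{pmatrix}2&1\\1&1\end{pmatrix}\qquad\text{gives}\qquad H'A=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Here $H'A$ is not diagonalizable and $\mathrm{range}(S)$ has no invariant complement. The block diagonal form that the first and third routes establish for the LMP does not exist for $H'$, while the proof of Section 2 applies unchanged.

### 3.2. Theorem 2.2 versus Cauchy's theorem.

We claim no new proof of interlacing as such. The argument in Theorem 2.2 is the dimension count of [6, 10], applied directly to $MA$ and $C$, so that neither a min-max principle nor a passage to $A^{1/2}MA^{1/2}$ is required.

This part of the work cannot be avoided. Let $B$ be any real symmetric matrix of order $n$. Take $A=I_n$, $[S,\ N]=I_n$ and $M=B+tI_n$, with $t$ large enough for $M$ to be positive definite. Then $C-tI_{n-k}$ is the trailing principal submatrix of $B$, and subtracting $t$ from (2.5) gives Cauchy's interlacing theorem for $B$. Any proof of Theorem 2.2 must therefore prove Cauchy's theorem or rely on results that imply it.

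## 4. Conclusion.

For symmetric positive definite $A$ and $M$ and any $S$ of full column rank, we have proved all the assertions of [4, Theorem 2.3] from the spectral theorem and elementary linear algebra. The only facts needed about the LMP are the two identities (2.4). The rest is a change of basis and the classical dimension count behind Cauchy's theorem, which the result contains as a special case.
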